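# Lavrentiev Regularization and the Best Possible Accuracy for Operators with Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavrentiev regularization of an ill-posed equation $Ax=y$, with $A$ non-negative and self-adjoint, is called order optimal when its error is a bounded multiple of a standard upper bound for the modulus of continuity $\omega$. We ask whether it reaches $\omega$ itself, which is the best possible worst case error. Let the source function $\varphi$ be such that $\varphi(\lambda)/\lambda^m$ is non-increasing. Then the $m$ times iterated method, with the best parameter choice and at the least favourable noise levels, misses $\omega$ by a factor of exact order $\sup(\varphi(b)/\varphi(a))^{1/(m+1)}$, where $(a,b)$ runs through the gaps of the spectrum. A fixed linear combination of the same $m$ iterates reaches $\omega$ up to a constant for every $A$, provided $\varphi(\lambda)/\lambda^{p_m}$ is non-increasing, where $p_m=\max_{s=1,\dots,m}(m+1-s)(1-1/s)$. For $m\ge3$ its parameter can be chosen by the discrepancy principle. No deterministic algorithm that solves $m$ Lavrentiev equations and forms a bounded number of products with $A$ improves the exponent $p_m$ uniformly in $A$, even if it knows the spectrum. If the spectrum is unknown, such an algorithm needs exactly $2\lceil p\rceil+1$ equations on a given Hölder source set of order $p$.

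**Keywords:** *Ill-posed problems, Lavrentiev regularization, general source conditions, modulus of continuity, spectral gaps, saturation, rule of Raus, discrepancy principle*

**AMS subject classification:** 65J20, 47A52, 65Y20

## 1. Introduction

Let $X$ be a real, separable, infinite-dimensional Hilbert space. We consider the equation

$$Ax=y, \tag{1.1}$$

where $A\in\mathcal L(X)$ is self-adjoint, non-negative and injective, and its range is not closed. The solution $x^\dagger$ is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. *Iterated Lavrentiev regularization of order $m$* starts from $x^\delta_{\alpha,0}=0$ and solves

$$(A+\alpha I)x^\delta_{\alpha,k}=y^\delta+\alpha x^\delta_{\alpha,k-1}\qquad(k=1,\dots,m). \tag{1.2}$$

The case $m=1$ is Lavrentiev's original method.

Nair and Tautenhahn [12] analysed (1.2) on the source sets

$$M_{\varphi,E}=\{\varphi(A)v:\ \|v\|\le E\}.$$

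Define $\tau$ by

$$E\tau\varphi(\tau)=\delta. \tag{1.3}$$

For concave $\varphi^{1/m}$ they obtained

$$\|x^\delta_{\alpha,m}-x^\dagger\|\le cE\varphi(\tau), \tag{1.4}$$

both for $\alpha=\tau$ and for the rule of Raus [15]. Bounds of this form are called *order optimal*. The best possible worst case error, however, is the modulus of continuity

$$\omega=\omega(\delta,M_{\varphi,E})=\sup\{\|x\|:\ x\in M_{\varphi,E},\ \|Ax\|\le\delta\},$$

see [10]. Theorem 2.1 of [12] identifies $\omega$ with $E\varphi(\tau)$ only when $\tau$ lies in the spectrum $\sigma(A)$. For a compact operator this covers countably many noise levels.

What happens at the other noise levels? We call a method *strictly order optimal* if its error is at most $c\,\omega$ for all $\delta$. The distinction can affect the rate. Let $A$ have the eigenvalues $\lambda_j=2^{-2^j}$, and let $\varphi(\lambda)=\lambda$ and $E=1$. For $\delta=\lambda_j^3$ the results below give $\omega\le\sqrt2\,\delta^{2/3}$, while the worst case error of Lavrentiev's method is at least $c\,\delta^{1/2}$ for every parameter choice.

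The value of $\omega$ inside a spectral gap has been known since Ivanov and Korolyuk [6]; see also [5, 9]. The quasi-optimality results in [14, 16] compare a parameter rule with the best parameter for the same method. Combinations of several regularized solutions occur in extrapolation [4] and, for the normal equation, in rational Krylov methods [2, 8], with rates of the type (1.4). We know of no work that compares methods built from Lavrentiev equations with $\omega$ across spectral gaps. We obtain three results.

**(a)** Let $\varphi(\lambda)/\lambda^m$ be non-increasing. We determine the best worst case error of (1.2), up to constants, for every $A$ and every noise level with $\tau\le\|A\|$. The rule of Raus attains it. The method can be made strictly order optimal if and only if $\varphi(b)/\varphi(a)$ is bounded over the gaps $(a,b)$ of $\sigma(A)$.

**(b)** A fixed linear combination of the $m$ iterates, with a suitable $\alpha$, is strictly order optimal for every $A$ if $\varphi(\lambda)/\lambda^{p_m}$ is non-increasing, where

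$$p_m=\max_{s=1,\dots,m}\,(m+1-s)\Big(1-\frac1s\Big). \tag{1.5}$$

The first values are $0,\frac12,1,\frac32,2,\frac83,\frac{10}3,4$. For concave $\varphi$ one may take $3x^\delta_{\alpha,2}-2x^\delta_{\alpha,3}$, with $\alpha=\tau$ or with the discrepancy principle.

**(c)** Let $\varphi(\lambda)=\lambda^p$ with known $p>0$ and $E$, and let $\|A\|=1$. Consider all deterministic algorithms that solve equations $(A+\alpha I)x=w$, with freely chosen $\alpha>0$ and $w$, and form a bounded number of products with $A$. With $c$ independent of $A$ and $\delta$, the least possible number of equations is as follows.

| Required error bound | Spectrum of $A$ | Least number of equations |
|---|---|---|
| $cE\varphi(\tau)$ | known or unknown | $\lceil p\rceil$ |
| $c\,\omega$ | known | $\min\{m:p_m\ge p\}=p+2\sqrt p+O(1)$ |
| $c\,\omega$ | unknown | $2\lceil p\rceil+1$ |

Section 2 describes $\omega$ in terms of the spectrum. Statements (a) and (b) are proved in Section 3 for a priori parameter choice and in Section 4 for a posteriori rules. Section 5 contains the lower bounds for (c). Section 6 treats the backward heat equation on an interval, a square and a cube.

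## 2. Order optimality and strict order optimality

A *source function* is a continuous, strictly increasing function $\varphi$ on $[0,\|A\|]$ with $\varphi(0)=0$. We write $\varphi\in\mathcal S_p$ if it satisfies the following condition for a given $p>0$.

**Assumption A1.** The quotient $\varphi(\lambda)/\lambda^p$ is non-increasing on $(0,\|A\|]$.

This holds whenever $\varphi^{1/p}$ is concave, and $\mathcal S_p\subset\mathcal S_{p'}$ for $p\le p'$.

We always assume $0<\delta\le E\|A\|\varphi(\|A\|)$, so that (1.3) has a solution $\tau\le\|A\|$. The neighbours of $\tau$ in the spectrum are

$$a=\max\big(\sigma(A)\cap[0,\tau]\big),\qquad b=\min\big(\sigma(A)\cap[\tau,\|A\|]\big). \tag{2.1}$$

Since the range of $A$ is not closed, the spectrum accumulates at zero, and hence $a>0$. Either $a=\tau=b$, or $(a,b)$ is a *gap*, that is, a bounded component of $(0,\infty)\setminus\sigma(A)$. We write $X(J)$ for the spectral subspace of an interval $J$, and $\Pi$ for the orthogonal projection onto $X([0,a])$. Then

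$$\|\Pi x\|\le E\varphi(a)\quad(x\in M_{\varphi,E}),\qquad \|(I-\Pi)x\|\le\frac{\|Ax\|}{b}\quad(x\in X). \tag{2.2}$$

The worst case error of a method $R:X\to X$ is

$$\Delta(\delta,R)=\sup\{\|R(y^\delta)-x^\dagger\|:\ x^\dagger\in M_{\varphi,E},\ \|Ax^\dagger-y^\delta\|\le\delta\}.$$

It is at least $\omega$, because $x$ and $-x$ are both compatible with $y^\delta=0$ when $\|Ax\|\le\delta$. We need only the following rough form of the known formula for $\omega$ (see [5, 6]).

**Theorem 2.1.** *For every source function,*

$$\max\Big\{E\varphi(a),\frac\delta b\Big\}\le\omega\le\sqrt2\,\max\Big\{E\varphi(a),\frac\delta b\Big\}. \tag{2.3}$$

**Proof.** The upper bound follows from (2.2). Let $0<\varepsilon<\lambda\in\sigma(A)$, and let $e$ be a unit vector in $X([\lambda-\varepsilon,\lambda+\varepsilon])$. The element $x=\min\{E\varphi(\lambda-\varepsilon),\delta/(\lambda+\varepsilon)\}\,e$ belongs to $M_{\varphi,E}$ and satisfies $\|Ax\|\le\delta$. Letting $\varepsilon\to0$ gives $\omega\ge\min\{E\varphi(\lambda),\delta/\lambda\}$. By (1.3), this minimum is $E\varphi(a)$ for $\lambda=a$ and $\delta/b$ for $\lambda=b$. ■

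**Definition 2.2.** A family of methods $R^\delta$ is *strictly order optimal* on $M_{\varphi,E}$ if $\Delta(\delta,R^\delta)\le c\,\omega(\delta,M_{\varphi,E})$ with $c$ independent of $\delta$.

The influence of the gaps will be measured by

$$G_\theta=\max\Big\{1,\ \sup_{\text{gaps }(a,b)}\frac{\varphi(b)}{\varphi(a)}\Big(\frac ab\Big)^{\theta}\Big\}\qquad(\theta\ge0). \tag{2.4}$$

If $\varphi\in\mathcal S_\theta$, then $G_\theta=1$ for every $A$.

## 3. A priori parameter choice

We treat several methods together. Let $z^\delta_\alpha=g_\alpha(A)y^\delta$ with $g_\alpha$ continuous, and put $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. Then

$$z^\delta_\alpha-x^\dagger=g_\alpha(A)(y^\delta-y)-r_\alpha(A)x^\dagger. \tag{3.1}$$

**Assumption A2.** There are constants $s,\mu,c_0\ge1$ such that, for all $\alpha,\lambda>0$,

- (i) $c_0^{-1}\min\{1,\alpha/\lambda\}^\mu\le r_\alpha(\lambda)\le c_0(\alpha/\lambda)^\mu$,
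- (ii) $c_0^{-1}\min\{1,\lambda/\alpha\}^s\le 1-r_\alpha(\lambda)\le c_0(\lambda/\alpha)^s$.

The number $\mu$ is the usual qualification. We shall see that for strict order optimality it has to be replaced by

$$\theta=\mu\Big(1-\frac1s\Big).$$

Assumption A2 implies

$$0\le r_\alpha\le1,\qquad \lambda r_\alpha(\lambda)\le c_0\alpha,\qquad 0\le g_\alpha\le c_0/\alpha, \tag{3.2}$$

as one sees by distinguishing $\lambda\le\alpha$ from $\lambda\ge\alpha$.

For our main example fix integers $1\le s\le m$, and put $\mu=m+1-s$ and

$$r_\alpha(\lambda)=\sum_{i=0}^{s-1}\binom mi t^i(1-t)^{m-i},\qquad t=\frac{\lambda}{\lambda+\alpha}. \tag{3.3}$$

This is the probability of at least $\mu$ failures in $m$ independent trials with success probability $t$. Therefore

$$(1-t)^\mu\le r_\alpha\le\binom m\mu(1-t)^\mu,\qquad t^s\le1-r_\alpha\le\binom ms t^s,$$

and Assumption A2 holds with $c_0=2^m$. We denote the corresponding $\theta$ by $\theta_{m,s}$, so that $p_m=\max_s\theta_{m,s}$.

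Write (3.3) as $\sum_{k=\mu}^m d_k(1-t)^k$, where $\sum d_k=1$. With $B_\alpha=\alpha(A+\alpha I)^{-1}$ we have $y^\delta-Ax^\delta_{\alpha,k}=B_\alpha^ky^\delta$, and hence

$$z^\delta_\alpha=\sum_{k=\mu}^m d_k\,x^\delta_{\alpha,k}. \tag{3.4}$$

Thus only the $m$ equations (1.2) are solved. The polynomials (3.3) were used by Kaiser and Hamming [7] to sharpen digital filters, and we call (3.4) the *sharpened method* $(m,s)$. For $s=1$ it is (1.2) itself, and $\theta_{m,1}=0$. For $(m,s)=(3,2)$ it is $3x^\delta_{\alpha,2}-2x^\delta_{\alpha,3}$, and $\theta_{3,2}=1$.

Another example is Tikhonov regularization with parameter $\alpha^2$, iterated $k$ times. There $\mu=2k$, $s=2$ and $\theta=k$.

**Proposition 3.1.** *Let Assumption A2 hold, and let $\varphi\in\mathcal S_\mu$ and $x^\dagger\in M_{\varphi,E}$. Then, for all $\alpha>0$,*

$$\|z^\delta_\alpha-x^\dagger\|\le2\omega+c_0E\varphi(b)\Big(\frac\alpha b\Big)^\mu+c_0\frac\delta a\Big(\frac a\alpha\Big)^s. \tag{3.5}$$

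**Proof.** For $\lambda\le a$ we have $r_\alpha\varphi\le\varphi(a)$ and $g_\alpha\le c_0a^{s-1}\alpha^{-s}$. For $\lambda\ge b$ we have $g_\alpha\le1/b$ and, since $\varphi\in\mathcal S_\mu$, also $r_\alpha\varphi\le c_0(\alpha/b)^\mu\varphi(b)$. These two ranges contain the spectrum. Now use (3.1) and (2.3). ■

The last two terms of (3.5) are equal for

$$\alpha_*=\Big(\frac{\delta\,a^{s-1}b^\mu}{E\varphi(b)}\Big)^{1/(s+\mu)}. \tag{3.6}$$

Their common value is $c_0\Gamma$, where

$$\Gamma=\big(E\varphi(a)\big)^{\frac s{s+\mu}}\Big(\frac\delta b\Big)^{\frac\mu{s+\mu}}\Big[\frac{\varphi(b)}{\varphi(a)}\Big(\frac ab\Big)^\theta\Big]^{\frac s{s+\mu}}. \tag{3.7}$$

The next theorem shows that no parameter choice avoids this term.

**Theorem 3.2.** *Let Assumption A2 hold and let $\varphi\in\mathcal S_\mu$. For $\alpha=\alpha_*$ the worst case error of $z_\alpha^\delta$ is at most $2\omega+2c_0\Gamma$. For every choice $\alpha=\alpha(\delta,y^\delta)$, which may also depend on $A$, $\varphi$ and $E$, it is at least*

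$$\max\{\omega,\ c_0^{-1}2^{-s-\mu}\,\Gamma\}.$$

**Proof.** The upper bound is (3.5). If $a=b$, then $\Gamma=E\varphi(\tau)\le\omega$ and the lower bound is clear. Let $a<b$. The inequalities $Ea\varphi(a)\le\delta\le Eb\varphi(b)$ and $\varphi(a)/\varphi(b)\ge(a/b)^\mu$ give $a\le\alpha_*\le b$.

Since $a,b\in\sigma(A)$ and $(a,b)$ is a gap, there are $v\in X([b,2b])$ and $\xi\in X([a/2,a])$ with $\|v\|=E$ and $\|\xi\|=\delta$. Put

$$x^\dagger=\varphi(A)v,\qquad y^\delta=Ax^\dagger+\xi. \tag{3.8}$$

The two terms in (3.1) are then orthogonal. If $\alpha\ge\alpha_*$, Assumption A2(i) gives

$$\|r_\alpha(A)x^\dagger\|\ge c_0^{-1}\Big(\frac{\alpha_*}{2b}\Big)^\mu E\varphi(b)=c_0^{-1}2^{-\mu}\Gamma .$$

If $\alpha\le\alpha_*$, Assumption A2(ii) gives

$$\|g_\alpha(A)\xi\|\ge c_0^{-1}\Big(\frac a{2\alpha_*}\Big)^s\frac\delta a=c_0^{-1}2^{-s}\Gamma .$$

So the single pair (3.8) yields the lower bound for all $\alpha$ at once. ■

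**Corollary 3.3.** *Under the assumptions of Theorem 3.2, some parameter choice makes $z_\alpha^\delta$ strictly order optimal if and only if $G_\theta<\infty$. The best constant in Definition 2.2 equals $G_\theta^{s/(s+\mu)}$, up to factors depending only on $s$, $\mu$ and $c_0$.*

**Proof.** By (2.3) and (3.7), $\Gamma\le G_\theta^{s/(s+\mu)}\omega$. Conversely, given a gap $(a,b)$, take $\delta=Eb\varphi(a)$. Then $a<\tau<b$ and $E\varphi(a)=\delta/b\ge\omega/\sqrt2$. Hence $\sqrt2\,\Gamma/\omega$ is at least the last factor in (3.7). ■

In particular, the method is strictly order optimal for every $A$ when $\varphi\in\mathcal S_\theta$ and $\alpha=\alpha_*$. For $\varphi(\lambda)=\lambda^p$ with $\theta<p\le\mu$, it fails to be so for every operator whose gap ratios $b/a$ are unbounded. For the method (1.2) we obtain the following.

**Corollary 3.4.** *Let $\varphi\in\mathcal S_m$. The following statements are equivalent.*

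- (i) *Some parameter choice makes $x^\delta_{\alpha,m}$ strictly order optimal on $M_{\varphi,E}$.*
- (ii) *The ratios $\varphi(b)/\varphi(a)$ are bounded over all gaps of $\sigma(A)$.*
- (iii) *$E\varphi(\tau)\le c\,\omega$ with $c$ independent of $\delta$.*

*The best constant in* (i) *is of order $G_0^{1/(m+1)}$.*

**Proof.** Corollary 3.3 with $s=1$ and $\mu=m$ gives the equivalence of (i) and (ii), and the constant. Statement (ii) implies (iii) because $E\varphi(\tau)\le E\varphi(b)\le G_0E\varphi(a)\le G_0\omega$. For $\alpha=\tau$ the right-hand side of (3.5) is at most $2\omega+2c_0E\varphi(\tau)$, so (iii) implies (i). ■

**Remark 3.5.** Further iteration does not remove the obstruction. Run (1.2) for any number of steps, with any parameters $\alpha_k>0$, and put $\Lambda=\sum1/\alpha_k$. The residual function lies between $e^{-\lambda\Lambda}$ and $(1+\lambda\Lambda)^{-1}$. Let $\varphi\in\mathcal S_p$, $F=\varphi(b)/\varphi(a)$ and $\delta=Eb\varphi(a)$. For the pair (3.8) the error is at least

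$$E\varphi(a)\max\Big\{Fe^{-2b\Lambda},\ \frac{b\Lambda}{1+a\Lambda}\Big\}.$$

If $b\Lambda\le\frac14\ln F$, the first entry is at least $\sqrt F$. Otherwise the second is at least $\frac12\min\{\frac14\ln F,F^{1/p}\}$. In both cases the ratio of the error to $\omega$ tends to infinity with $F$.

The parameter (3.6) depends on the spectrum. For a smaller class of source functions the choice $\alpha=\tau$ of [12] suffices.

**Theorem 3.6.** *Let Assumption A2 hold, and let $\varphi\in\mathcal S_p$ with $p\le\min\{s,\mu\}-1$. Then*

$$\|z^\delta_\tau-x^\dagger\|\le2(1+c_0)\,\omega\qquad(x^\dagger\in M_{\varphi,E}).$$

*This applies to the sharpened method with $m=2\lceil p\rceil+1$ and $s=\lceil p\rceil+1$.*

**Proof.** Since $a\le\tau\le b$ and $\varphi\in\mathcal S_p$,

$$E\varphi(b)\Big(\frac\tau b\Big)^\mu\le E\varphi(\tau)\frac\tau b=\frac\delta b,\qquad \frac\delta a\Big(\frac a\tau\Big)^s=E\varphi(\tau)\Big(\frac a\tau\Big)^{s-1}\le E\varphi(a).$$

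Insert this into (3.5) and use (2.3). ■

## 4. A posteriori parameter choice

We turn to rules that use neither $\varphi$, $E$ nor the spectrum. Fix $C>1$. If $\|y^\delta\|\le C\delta$, we take the approximation $0$, whose error is at most $(C+1)\omega$. Otherwise we use one of the following rules.

**Rule of Raus.** *For the method (1.2), choose $\alpha$ such that $\|B_\alpha^{m+1}y^\delta\|=C\delta$.*

**Discrepancy principle.** *For the method $z_\alpha^\delta$, choose $\alpha$ such that $\|Az^\delta_\alpha-y^\delta\|=C\delta$.*

For (1.2) and for the sharpened methods these equations have unique solutions. Indeed, their left-hand sides increase continuously and strictly from $0$ to $\|y^\delta\|$.

Our first result shows that the rule of Raus attains the lower bound of Theorem 3.2, so the loss in Corollary 3.4 is due to the method alone. It is a form of the known quasi-optimality of this rule (see [14 – 16]).

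**Proposition 4.1.** *Let $\varphi\in\mathcal S_m$ and $x^\dagger\in M_{\varphi,E}$, and let $\alpha$ be chosen by the rule of Raus. Then*

$$\|x^\delta_{\alpha,m}-x^\dagger\|\le c\,(\omega+\Gamma),\qquad \Gamma=\big(E\varphi(b)\big)^{\frac1{m+1}}\Big(\frac\delta b\Big)^{\frac m{m+1}},$$

*where $c$ depends only on $m$ and $C$.*

**Proof.** Here $s=1$, $\mu=m$ and $\Gamma=\delta/\alpha_*$. The error is at most $\|B_\alpha^mx^\dagger\|+m\delta/\alpha$, and the rule gives

$$(C-1)\delta\le\|B_\alpha^{m+1}y\|\le(C+1)\delta .$$

If $\alpha\le\alpha_*$, then $\|B^m_\alpha x^\dagger\|\le\omega+\Gamma$, as in the proof of Proposition 3.1. Moreover $(C-1)\delta/\alpha\le\|B^m_\alpha x^\dagger\|$, because $\|B_\alpha A\|\le\alpha$.

If $\alpha>\alpha_*$, then $\delta/\alpha\le\Gamma$. The identity $B_\alpha^mx^\dagger=(A^{-1}+\alpha^{-1}I)B_\alpha^{m+1}y$ and (2.2) give

$$\|B_\alpha^mx^\dagger\|\le E\varphi(a)+(C+1)\Big(\frac\delta b+\frac\delta\alpha\Big)\le(C+2)(\omega+\Gamma).\qquad■$$

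For the sharpened methods the ordinary discrepancy principle is the appropriate rule.

**Theorem 4.2.** *Let Assumption A2 hold with $1<s\le\mu$, and let $\varphi\in\mathcal S_{\mu-1}$ and $x^\dagger\in M_{\varphi,E}$. If $\alpha$ satisfies the discrepancy principle, then*

$$\|z^\delta_\alpha-x^\dagger\|\le c\,G_\theta^{\,s/\mu}\,\omega, \tag{4.1}$$

*where $c$ depends only on $s$, $\mu$, $c_0$ and $C$.*

**Proof.** By (2.2),

$$\|(I-\Pi)(z^\delta_\alpha-x^\dagger)\|\le(C+1)\frac\delta b,\qquad\|\Pi r_\alpha(A)x^\dagger\|\le E\varphi(a).$$

In view of (3.1) and (2.3), it remains to estimate $N=\delta\sup_{\lambda\le a}g_\alpha(\lambda)$.

The discrepancy principle gives $(C-1)\delta\le\|r_\alpha(A)Ax^\dagger\|$. We use (3.2) for $\lambda\le a$, and Assumption A2(i) with $\varphi\in\mathcal S_{\mu-1}$ for $\lambda\ge b$. This yields

$$(C-1)\delta\le c_0\max\Big\{\alpha E\varphi(a),\ Eb\varphi(b)\Big(\frac\alpha b\Big)^\mu\Big\}.$$

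If the first entry is the larger one, then $N\le c_0\delta/\alpha\le c_0^2E\varphi(a)/(C-1)$. Otherwise $(b/\alpha)^\mu\le c\,Eb\varphi(b)/\delta$, and Assumption A2(ii) gives

$$N\le c_0\frac\delta b\Big(\frac ab\Big)^{s-1}\Big(\frac b\alpha\Big)^s\le c\Big(\frac\delta b\Big)^{1-\frac s\mu}\big(E\varphi(a)\big)^{\frac s\mu}\Big[\frac{\varphi(b)}{\varphi(a)}\Big(\frac ab\Big)^\theta\Big]^{\frac s\mu}.$$

Since $s\le\mu$, estimate (4.1) follows from (2.3). ■

**Corollary 4.3.** *Let $m\ge3$, and let $s$ be the smallest maximizer in (1.5). The sharpened method $(m,s)$ with the discrepancy principle satisfies*

$$\|z^\delta_\alpha-x^\dagger\|\le c\,\omega(\delta,M_{\varphi,E})$$

*for every $A$, every $\varphi\in\mathcal S_{p_m}$, every $E$ and every $x^\dagger\in M_{\varphi,E}$. The constant depends only on $m$ and $C$.*

**Proof.** We have $\theta_{m,s}=m+2-s-(m+1)/s$. Since $\theta_{m,1}=0<\theta_{m,2}$, the smallest maximizer satisfies $s\ge2$. The inequality $\theta_{m,s}>\theta_{m,s-1}$ means $s(s-1)<m+1$. Together with $m\ge3$ this gives $2s\le m+1$, that is, $s\le\mu$. Hence $p_m=\mu-\mu/s\le\mu-1$, and Theorem 4.2 applies with $G_\theta=1$. ■

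Theorem 4.2 with $s=\mu=2$ shows that Tikhonov regularization with the discrepancy principle, the method of [11], is strictly order optimal for all concave $\varphi$. Passing from it to Lavrentiev's method therefore has a cost that (1.4) does not show.

## 5. Arbitrary methods based on $m$ Lavrentiev equations

In this section $\varphi(\lambda)=\lambda^p$, $E=1$ and $\|A\|=1$. An *$(m,l)$-algorithm* receives $\delta$ and $y^\delta$ and has access to $A$ only through two kinds of queries:

- it may solve at most $m\ge1$ equations $(A+\alpha I)x=w$, with *shifts* $\alpha>0$;
- it may form at most $l$ products $Aw$.

The kind of each query, the shift, the vector $w\in X$ and the final output are arbitrary functions of $\delta$, $y^\delta$ and the earlier answers. This includes non-stationary iteration, extrapolation and combinations with data-dependent coefficients. We put $n=m+l$. Constants depend only on $n$ and $p$, and shifts are counted with multiplicity.

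We first define test problems. Let $T=\{1+\frac i{2n}:i=0,\dots,2n\}$. For $0<a<b<\frac18$ put

$$q=b/a,\qquad\delta=ba^p .$$

Let $\nu_{a,b}$ be the measure with mass $\delta^2/(2n+1)$ at each point of $\frac a2T$ and mass $b^{2p+2}/(4n+2)$ at each point of $bT$. A *test measure* is a sum $\nu=\nu_{a,b}+\nu'$, where $\nu'\ge0$ is carried by $\frac14T$ and $\int\lambda^{-2p-2}d\nu'\le\frac12$. On

$$H=L^2(\nu)\oplus\mathbb R^n\oplus\ell^2$$

define $A_0=\lambda\oplus I\oplus A'$. Here $\lambda$ denotes multiplication by the variable, and $A'$ is any compact, injective, non-negative self-adjoint operator with $\|A'\|\le1$ and no spectrum in $(a,b)$. The data and the solution are the elements

$$y_0=1,\qquad x_0=\lambda^{-1}\chi_{[b,1]}$$

of $L^2(\nu)$. Then $\|y_0-A_0x_0\|=\delta$ and $\|A_0^{-p}x_0\|\le1$. The interval $(a,b)$ is a gap containing $\tau$, so

$$a^p\le\omega\le\sqrt2\,a^p. \tag{5.1}$$

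Every unitary map $U:H\to X$ produces a problem $A=UA_0U^*$, $x^\dagger=Ux_0$, $y^\delta=Uy_0$ with these properties.

The first proposition reduces arbitrary algorithms to rational approximation. It adapts the resisting oracle argument of Nemirovsky and Yudin [13].

**Proposition 5.1.** *For every $(m,l)$-algorithm and every test problem there is a unitary $U$ for which the error is at least*

$$\min_{\deg P\le n}\|P/Q-x_0\|_{L^2(\nu)},$$

*where $Q(\lambda)=\prod(\lambda+\alpha)$, the product being taken over the shifts used by the algorithm.*

**Proof.** We construct $U$ while the algorithm runs. Let $\psi_i(\lambda)$ be $(\lambda+\alpha)^{-1}$ or $\lambda$, according to the $i$-th query. Let $Q^{(i)}$ be the product of the factors $\lambda+\alpha$ from the first $i$ queries, and put

$$\mathcal F_i=\{P/Q^{(i)}:\deg P\le i\},\qquad H_i=\mathcal F_i\oplus\mathbb R^i\subset H .$$

Both $\mathcal F_{i-1}$ and $\psi_i\mathcal F_{i-1}$ are contained in $\mathcal F_i$.

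Start with any isometry $U:H_0\to X$, and give the algorithm $y^\delta=Uy_0$. Suppose that $U$ is defined on $H_{i-1}$ and that the $i$-th query has the vector $w$. Extend $U$ isometrically to $\mathcal F_{i-1}\oplus\mathbb R^i$ so that its range contains $w$; one additional dimension suffices. Write $w=U(f,\zeta)$. Extend $U$ isometrically to $H_i$, and answer with $U(\psi_if,\psi_i(1)\zeta)$.

Let $H_j$ be the last space constructed. For every unitary extension of $U$ to $H$, all answers are correct for $A=UA_0U^*$. Take two extensions that differ by a sign on $H_j^\perp$. The algorithm has the same output for both, while the two solutions are $2\operatorname{dist}(x_0,H_j)$ apart. So one of the errors is at least $\operatorname{dist}(x_0,H_j)=\operatorname{dist}(x_0,\mathcal F_j)$. ■

Up to the $i$-th answer, this construction uses $\nu$ only through the inner product it induces on $\mathcal F_i$. We may therefore begin with any measure on $(0,1)$ that consists of more than $n$ atoms, and later exchange it for a test measure inducing the same inner product on the current space $\mathcal F_i$.

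The next proposition uses the positivity of the shifts.

**Proposition 5.2.** *There is a constant $c_1$ with the following property. Let $Q=\prod(\lambda+\alpha)$ have at most $m$ positive shifts, let $\deg P\le n$, and suppose that*

$$\|P/Q-x_0\|_{L^2(\nu)}\le Ka^p,\qquad c_1K<\min\{q,q^p\}.$$

*Let $\beta_1\le\dots\le\beta_h$ be the shifts in $(a,b)$. Then $h\ge1$, and for some $s\in\{1,\dots,h\}$ and $\mu=h+1-s$,*

$$\Big(\frac a{\beta_s}\Big)^s\le c_1Kq^{-1},\qquad\Big(\frac{\beta_s}b\Big)^\mu\le c_1Kq^{-p}. \tag{5.2}$$

**Proof.** Put $S(\lambda)=\lambda P(\lambda)$. We evaluate the hypothesis at the atoms of $\nu_{a,b}$ and use $Q\le Q(a)$ on $\frac a2T$ and $Q\le2^mQ(b)$ on $bT$. This gives

$$|S|\le cKq^{-1}Q(a)\ \text{ on }\tfrac a2T,\qquad |Q-S|\le cKq^{-p}Q(b)\ \text{ on }bT .$$

Both polynomials have degree at most $n+1\le2n$. The coefficients of such a polynomial are bounded by a constant times its maximum modulus on $T$. After rescaling, the coefficients $S_i$ and $Q_i$ of $\lambda^i$ therefore satisfy

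$$|S_i|\,a^i\le cKq^{-1}Q(a),\qquad|Q_i-S_i|\,b^i\le cKq^{-p}Q(b).$$

One of $|S_i|$ and $|Q_i-S_i|$ is at least $Q_i/2$. Hence, for every $i$,

$$\frac{Q_ia^i}{Q(a)}\le cKq^{-1}\qquad\text{or}\qquad\frac{Q_ib^i}{Q(b)}\le cKq^{-p}. \tag{5.3}$$

Order all shifts as $\alpha_1\le\alpha_2\le\cdots$. Since they are positive, $Q_i\ge\prod_{k>i}\alpha_k$ for $0\le i\le\deg Q$, and so

$$\frac{Q_i\lambda^i}{Q(\lambda)}\ge2^{-m}\prod_{k\le i}\min\Big\{1,\frac\lambda{\alpha_k}\Big\}\prod_{k>i}\min\Big\{1,\frac{\alpha_k}\lambda\Big\}.$$

Let $i_0$ be the number of shifts not exceeding $a$, and take $i=i_0+j$ in (5.3). With $c_1=2^mc$ we find, for each $j=0,\dots,h$,

$$\prod_{k\le j}\frac a{\beta_k}\le c_1Kq^{-1}\qquad\text{or}\qquad\prod_{k>j}\frac{\beta_k}b\le c_1Kq^{-p}.$$

Both right-hand sides are less than one. Thus the first inequality fails for $j=0$. The second fails for $j=h$, so the first holds there, and $h\ge1$. Let $s$ be the least $j$ for which the first inequality holds. Then the second holds for $j=s-1$. Since the $\beta_k$ are ordered, these two inequalities imply (5.2). ■

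We can now show that the exponent $p_m$ cannot be improved. Put

$$\gamma=\min_{s=1,\dots,m}\frac{s\,(p-\theta_{m,s})}{m+1}.$$

Then $\gamma>0$ if and only if $p>p_m$.

**Theorem 5.3.** *Let $p>p_m$. There is a compact operator $A_1$ with gaps $(a_j,b_j)$, where $b_j/a_j\to\infty$, that has the following property. For every $(m,l)$-algorithm and every $j$, there is an operator unitarily equivalent to $A_1$ for which the worst case error at $\delta=b_ja_j^p$ is at least*

$$c\,(b_j/a_j)^{\min\{1,\gamma\}}\,\omega .$$

*If $p\le m$, a sharpened method with $m$ equations attains this order.*

**Proof.** Let $A_1$ have the eigenvalue $1$ with multiplicity $n$ and the simple eigenvalues $2^{-j^2}t$, where $t\in T$ and $j\ge2$. Take $b=b_j=2^{-j^2}$ and $a=a_j=2\cdot2^{-(j+1)^2}$, so that $q=4^j$. With $\nu'=0$ and a suitable $A'$, the test operator $A_0$ is unitarily equivalent to $A_1$.

Let $Ka^p$ be the error in the problem supplied by Proposition 5.1. If $c_1K\ge\min\{q,q^p\}$, the claim follows from (5.1), because $\gamma\le p/(m+1)$. Otherwise (5.2) holds. It remains true when $\mu$ is increased to $m+1-s$. Raise its first inequality to the power $\mu$ and its second to the power $s$, and multiply. This gives

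$$(c_1K)^{m+1}\ge q^{\,ps-\mu(s-1)}=q^{\,s(p-\theta_{m,s})},$$

so $c_1K\ge q^\gamma$. The lower bound follows from (5.1).

For the last assertion we use the identity

$$s(p-\theta_{m,s})=p+(s-1)(p-\mu),\qquad\mu=m+1-s. \tag{5.4}$$

If $p\le m$, it shows that the minimum defining $\gamma$ is attained at some $s$ with $\mu\ge p$, and that $\gamma<1$. For this $s$, Theorem 3.2 and (3.7) give the error bound $c\,q^\gamma\omega$. ■

The operators in Theorem 5.3 all have the same spectrum, so the theorem also applies to algorithms that know it. Without this knowledge, the number of equations in Theorem 3.6 is needed, even if the shifts are chosen adaptively. The proof hides the gap from the first queries by matching moments, a device familiar from lower bounds for matrix-vector algorithms (compare [1]).

**Theorem 5.4.** *Suppose that an $(m,l)$-algorithm has worst case error at most $K_0\,\omega$ for all compact $A$ with $\|A\|=1$ and all $\delta\le\delta_0$, where $K_0$ and $\delta_0>0$ do not depend on $A$. Then $m\ge2\lceil p\rceil+1$.*

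**Proof.** Put $k=\lceil p\rceil$ and $K=\sqrt2K_0$, and assume $m\le2k$. By appending idle queries we may suppose that $m=2k$ and that exactly $2k$ equations are solved.

*Step 1: choice of the gap.* Let $u_0=1/(p+1)$. Since $k<p+1$, there is $\eta>0$ with

$$k(u_0+\eta)<1-\eta,\qquad k(1-u_0+\eta)<p-\eta. \tag{5.5}$$

In particular $\eta<\min\{1,p\}$. Choose $1<q_0<\dots<q_k$ with $q_0^\eta\ge c_1K$ and $q_{j+1}^\eta\ge q_j$. The $k+1$ intervals $(\eta\ln q_j,\ln q_j)$ are then disjoint. Let $\delta$ be small, as specified in Step 2, and let $\tau=\delta^{1/(p+1)}$.

Let $\nu_0$ have the same mass $w_*>0$ at each point $\lambda_0,\dots,\lambda_{2n}$ of $\frac14T$, where $w_*$ is determined by $\int\lambda^{-2p-2}d\nu_0=\frac14$. Run the construction of Proposition 5.1 with $\nu_0$. Stop when the algorithm has named its $k$-th shift but has not yet received the answer. For at least one $q\in\{q_0,\dots,q_k\}$, none of these $k$ shifts satisfies

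$$\eta\ln q<|\ln(\alpha/\tau)|<\ln q. \tag{5.6}$$

Fix this $q$, and put $a=\tau q^{-u_0}$ and $b=\tau q^{1-u_0}$. Then $b/a=q$ and $ba^p=\delta$.

*Step 2: exchange of the measure.* At this moment the common denominator $D$ of the space $\mathcal F_i$ has degree $k-1$. Products of two elements of $\mathcal F_i$ have the form $W/D^2$ with $\deg W\le2n$. Let $L_0,\dots,L_{2n}$ be the Lagrange polynomials for the nodes $\lambda_j$. Let $\nu'$ have at $\lambda_j$ the mass

$$w_j=w_*-D(\lambda_j)^2\int\frac{L_j}{D^2}\,d\nu_{a,b}.$$

Since $W=\sum_jW(\lambda_j)L_j$, the measures $\nu=\nu_{a,b}+\nu'$ and $\nu_0$ give the same integral to every such $W/D^2$.

For $0<\lambda\le1$ and $\alpha>0$ we have $(\lambda_j+\alpha)/(\lambda+\alpha)\le1/\lambda$. Provided $b<\frac18$, it follows that

$$|w_j-w_*|\le c\,a^{-2(k-1)}\big(\delta^2+b^{2p+2}\big)\le c(q)\,\tau^{2(p+2-k)},$$

whatever the shifts are. The exponent of $\tau$ is positive, and $q$ belongs to a finite set fixed in advance. Hence $\delta\le\delta_0$ can be chosen at the outset so that $b<\frac18$ and $0<w_j<2w_*$ in every case. Then $\nu$ is a test measure, and we complete the construction with it.

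*Step 3: counting the shifts.* By hypothesis and (5.1), the error is at most $Ka^p$. Also $c_1K\le q^\eta<\min\{q,q^p\}$. Propositions 5.1 and 5.2 therefore give $s$, $\mu$ and $\beta_s=aq^u$, with $0<u<1$, such that

$$su\ge1-\eta,\qquad\mu(1-u)\ge p-\eta,\qquad s+\mu\le2k+1 .$$

By (5.5), $u\le u_0+\eta$ implies $s\ge k+1$, and $u\ge u_0-\eta$ implies $\mu\ge k+1$. These conclusions cannot both hold, so $|u-u_0|>\eta$.

If $u<u_0-\eta$, then $s\ge k+1$ and the shifts $\beta_1,\dots,\beta_s$ satisfy (5.6). If $u>u_0+\eta$, then $\mu\ge k+1$ and the shifts $\beta_s,\dots,\beta_h$ satisfy (5.6). In either case there are $k+1$ shifts in addition to the first $k$. This contradicts $m=2k$. ■

**Corollary 5.5.** *The three numbers in the table of Section 1 are the least possible ones.*

**Proof.** For the third row use Theorems 3.6 and 5.4. For the second row use Corollary 3.3 and Theorem 5.3. The asymptotic formula follows from

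$$(\sqrt{m+1}-1)^2-p_m=\min_s\frac{(s-\sqrt{m+1})^2}{s}\in\big[0,\tfrac14\big].$$

In the first row, $\lceil p\rceil$ equations suffice by [12, Theorem 5.1]. In our test problems $\tau^p=a^pq^{p/(p+1)}$. If $1\le m<p$, then (5.4) gives $\gamma=p/(m+1)$, so $\min\{1,\gamma\}>p/(p+1)$. By Theorem 5.3 the error is then not $O(\tau^p)$. If no equation is solved, Propositions 5.1 and 5.2 give an error of at least $c\,a^pq^{\min\{1,p\}}$, with the same conclusion. ■

## 6. Application

Let $u$ solve $u_t=\Delta u$ in $\Omega=(0,\pi)^d$ with homogeneous Neumann conditions, and assume $\|u(\cdot,0)\|_{L^2(\Omega)}\le E$. For a fixed $t_0\in(0,1)$ we wish to recover $x^\dagger=u(\cdot,t_0)$ from noisy values of $y=u(\cdot,1)$. This is problem (1.1) with

$$A=e^{(1-t_0)\Delta},\qquad\varphi(\lambda)=\lambda^p,\qquad p=\frac{t_0}{1-t_0}.$$

The bound (1.4) reads $cE^{1-t_0}\delta^{t_0}$ in every dimension. Strict order optimality depends on the dimension.

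**Theorem 6.1.** *Let $m\ge p$.*

- (i) *For $d\ge3$, the method (1.2) with the rule of Raus is strictly order optimal.*
- (ii) *For $d=1$ and $d=2$, no parameter choice makes (1.2) strictly order optimal. For $d=1$ there is a sequence $\delta\to0$ along which its best worst case error is of exact order*
$$\omega\cdot\exp\Big(\frac{2t_0}{m+1}\sqrt{\ln(E/\delta)}\Big).$$
- (iii) *If $t_0\le\frac12$, then $3x^\delta_{\alpha,2}-2x^\delta_{\alpha,3}$ is strictly order optimal in every dimension, both for $\alpha=(\delta/E)^{1-t_0}$ and for the discrepancy principle.*

**Proof.** The distinct eigenvalues $0=\kappa_0<\kappa_1<\cdots$ of $-\Delta$ are the sums of $d$ squares of integers. The gaps of $\sigma(A)$ have the end points $a=e^{-(1-t_0)\kappa_{j+1}}$ and $b=e^{-(1-t_0)\kappa_j}$, and

$$\varphi(b)/\varphi(a)=e^{t_0(\kappa_{j+1}-\kappa_j)}.$$

By Legendre's theorem, every positive integer congruent to $1$ modulo $4$ is a sum of three squares. So $G_0<\infty$ for $d\ge3$, and (i) follows from Proposition 4.1 and (3.7).

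By Landau's theorem, the sums of two squares have density zero. So $G_0=\infty$ for $d\le2$, and Corollary 3.4 applies. For $d=1$ we have $\kappa_{j+1}-\kappa_j=2j+1$, and $\delta=Eb\varphi(a)$ satisfies $j\le\sqrt{\ln(E/\delta)}\le j+1$. Theorem 3.2 and (3.7) now give the order stated in (ii).

Statement (iii) follows from Theorem 3.6 and Corollary 4.3, because $p\le1$. ■

For the logarithmic source functions that arise at $t_0=0$, as in [12, Section 6], the ratios $\varphi(b)/\varphi(a)$ are bounded on these domains. In that case the two notions of order optimality agree.

## 7. Concluding remarks

Order optimality in the sense of (1.4) is governed by the decay exponent $\mu$ of the residual function. Strict order optimality also depends on the order $s$ to which small spectral values are suppressed. With $m$ Lavrentiev equations the two exponents compete through the relation $s+\mu=m+1$, and this produces the numbers $p_m$.

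The lower bounds of Section 5 concern deterministic algorithms, a number of products that does not grow as $\delta\to0$, and the worst case over operators. They count every equation solved. In Section 4, by contrast, the equations solved while searching for $\alpha$ are not counted. Positivity of the shifts is essential: Tikhonov's approximation is the mean of two solutions with the shifts $\pm i\alpha$, and it reaches $p=1>p_2$. We do not know whether randomized algorithms can use fewer equations.

For Hölder source sets, Theorem 3.6 carries over to the sharpened method in Banach spaces. Let $A$ be bounded with $\sup_{\alpha>0}\|B_\alpha\|<\infty$. The moment inequality [3, Proposition 6.6.4] gives $\|(A/\alpha)^\kappa B_\alpha^m\|\le c$ for $0\le\kappa\le m$. Take $k=\lceil p\rceil$, $m=2k+1$, $s=k+1$ and $\alpha=\tau$. Then

$$r_\alpha(A)=\sum_{i=0}^{k}\binom mi\Big(\frac A\alpha\Big)^iB_\alpha^m,\qquad g_\alpha(A)=\frac1\alpha\sum_{i=k+1}^{m}\binom mi\Big(\frac A\alpha\Big)^{i-1}B_\alpha^m .$$

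In the first sum $i+p+1\le m$, and in the second $i-1\ge p$. By (3.1), the error is therefore of the form $A^pw$ with $\|w\|\le cE$ and $\|A^{p+1}w\|\le c\delta$. Its norm is at most $c\,\omega$ by the definition of $\omega$. Thus $2\lceil p\rceil+1$ equations suffice in this setting as well.
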